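# Recursive Contracts with Sampled Co-states

Claude

*Autonomous unpublished manuscript*

**Abstract**

The recursive method of Marcet and Marimon carries one co-state for each forward-looking constraint. We determine how far this state can be compressed. We consider discounted problems with full information, bounded payoffs, finitely many shocks and physical states, and public lotteries. We ask for a contract that meets every constraint after every history and is within $\varepsilon$ of the best plan that meets them with slack $\varepsilon$. A random sample of $O(\varepsilon^{-2}\log K)$ past multipliers is a sufficient co-state, where $K$ is at most the number of pairs of a physical state and an action. The sample size does not depend on the number of constraints, their horizons or the discount factor. Neither concavity nor uniqueness is needed. For participation constraints and small $\varepsilon$, we prove that no other recursive representation can improve the worst-case number of bits by more than a constant factor. With a large number $l$ of constraints, that number is $\Theta(\varepsilon^{-2}\log K\log l)$. For one constraint with arbitrary bounded weights on a long horizon $N$, it is $\Theta(\varepsilon^{-2}\log N)$.

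## 1 Introduction

A dynamic contract is tractable when the past matters only through a small state. Participation and implementability constraints involve future actions, so the physical state is not enough. Marcet and Marimon (2011, 2019; henceforth MM) showed what to add: a co-state that accumulates the Lagrange multipliers of these constraints and serves as a vector of Pareto weights. They develop the theory for constraints whose horizon is one period or infinite, with one co-state for each.

Marimon, Messner and Pavoni (2011) count it as a main advantage of the method that the size of the state is governed by the number of constraints. This is also its limitation. A policy that must retain the consent of a million households has a million co-states. If one constraint weights the next $N$ periods in an arbitrary way, the same construction gives it $N$ co-states.

In this paper we ask how small the state can be when the constraints must hold exactly but a small loss is acceptable. We work with bounded payoffs, finitely many shocks and physical states, and public lotteries. The loss is measured against the best plan that satisfies the constraints with slack $\varepsilon$. In concave problems with a uniform interiority condition and no physical state, this benchmark is within $O(\varepsilon)$ of the optimum.

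Our first result replaces the Pareto weights by a committee with a fixed number $T$ of seats. The current action depends on who holds the seats. When an agent's constraint binds, each seat passes to that agent with a probability determined by his multiplier. Theorem 1 shows that $T=O(\varepsilon^{-2}\log K)$ seats are enough. Here $K$ measures the variety of the planner's options within a period, and is at most the number of pairs of a physical state and an action. For given $K$ and $\varepsilon$, memory is therefore logarithmic in the number of constraints and in their horizon. Ties among optimal actions can be broken in any way.

Our second result is that the improvement ends there. Let there be $l$ infinite-horizon constraints, let $K=2^{d+1}$ with $1\le d\le l$, and put $T=\lceil d/\varepsilon^2\rceil$. For small $\varepsilon$, Theorem 2 shows that the worst-case number of bits required is

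$$\Theta\Big(\log\binom{T+l}{l}\Big),$$

which is the cost of writing down the committee. The lower bound applies to every finite-state representation, whether it uses multipliers, promised utilities or anything else. It holds in economies with a strictly concave objective and affine constraints. Theorem 3 gives the corresponding result for a single constraint with a long horizon.

Section 2 formulates the problem and Section 3 gives two applications. Section 4 constructs the contract and Section 5 proves the lower bounds. Section 6 discusses earlier work. Two lemmas are proved in the Appendix.

## 2 Formulating contracts with a sampled co-state

Shocks $s_t\in S$ follow a Markov chain. The planner chooses $a_t\in A(x_t,s_t)$, and the physical state evolves as $x_{t+1}=\ell(x_t,a_t,s_{t+1})\in X$. A *plan* is an action process adapted to a filtration with respect to which $s_t$ is Markov with the given transitions. The filtration may include public lotteries. The operator $\mathrm E_t$ conditions on everything known at $t$, including $a_t$.

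To treat all horizons at once, we use a finite set $C$ of *claims*. Claim $c$ pays $h_0(c,x,a,s)\in[-1,1]$ today and becomes claim $c^+$ tomorrow. Writing $c^{(n)}$ for its $n$-th successor, its value under a plan is

$$v_t(c)=(1-\beta)\,\mathrm E_t\sum_{n\ge0}\beta^n h_0(c^{(n)},x_{t+n},a_{t+n},s_{t+n}).$$

The planner's return is the payoff of a claim $0$ with $0^+=0$. The constraints are indexed by a set $J\subset C$. The planner's problem is

$$\textbf{PP}\qquad \sup\ \mathrm E\,v_0(0)$$

$$\text{s.t.}\quad g_t(j)\equiv h_1(j,x_t,a_t,s_t)+\beta\,\mathrm E_t v_{t+1}(j)\ge0,\qquad j\in J,\ t\ge0. \tag{1}$$

If $j^+=j$, then (1) is MM's constraint with $N_j=\infty$, multiplied by $1-\beta$. A finite horizon is represented by a chain of claims, one for each lag, ending in a claim that pays zero forever.

A plan has *slack* $\varepsilon$ if $g_t(j)\ge\varepsilon$ almost surely for all $j$ and $t$. Let $V_\varepsilon(x,s)$ be the supremum of the planner's value over such plans starting at $(x,s)$, or $-\infty$ if there are none. We write $V_\varepsilon$ for its value at the initial state, so $V_0$ is the value of **PP**. An *$\varepsilon$-solution* is a plan that satisfies (1) and has value at least $V_\varepsilon-\varepsilon$.

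A *contract with $m$ bits of memory* has a memory variable $z_t$ taking at most $2^m$ values, with $z_0$ given. The action $a_t$ is drawn from a distribution that depends on $(z_t,x_t,s_t)$. The next memory $z_{t+1}$ is drawn from a distribution that depends on $(z_t,x_t,s_t,a_t,s_{t+1})$. The variables $x_t$ and $s_t$ are not charged to memory.

An economy has *width at most $K$*, where $K\ge2$, if for each $s$ all the vectors $h_0(\cdot,x,a,s)$ lie in the convex hull of $K$ points of $[-1,1]^C$. With finitely many actions, the width is at most $\max\{2,|X||A|\}$. It is always at most $2^{|C|}$.

MM's co-state is a nonnegative vector $\mu$ indexed by claims. Given multipliers $\gamma\in\mathbb R^J_+$, it moves to $\varphi(\mu,\gamma)=\mu^++\gamma$, where $\mu^+$ transfers the weight of each claim to its successor.

We replace $\mu$ by a *committee* of $T$ seats, each held by a claim. We identify a committee with its vector $z$ of seat shares, and write $Z_T$ for the set of committees. Let $|\gamma|=\sum_j\gamma_j$. The next committee $z'$ is drawn seat by seat, independently:

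* with probability $1/(1+|\gamma|)$, a seat held by $c$ passes to $c^+$;
* with probability $\gamma_j/(1+|\gamma|)$, it passes to $j$.

This reproduces MM's law of motion in expectation:

$$(1+|\gamma|)\,\mathrm E z'=\varphi(z,\gamma). \tag{2}$$

Let $y=(z,x,s)$. For a function $w$ of $y$, define

$$G(w;y,a,\gamma)=(1-\beta)\,z\cdot h_0(x,a,s)+\gamma\cdot h_1(x,a,s)-\varepsilon|\gamma|+\beta(1+|\gamma|)\,\mathrm E\,w(z',x',s').$$

Here $x'=\ell(x,a,s')$, and $z'$ is drawn independently of $s'$. The *sampled functional equation* is

$$\textbf{SFE}\qquad w(y)=\max_{a\in A(x,s)}\ \inf_{\gamma\ge0}\ G(w;y,a,\gamma).$$

It has finitely many unknowns. The factor $1+|\gamma|$ comes from the homogeneity of MM's value function, which makes it unnecessary to store the total weight.

## 3 Some applications

The bounds in this section follow from Theorem 1 below. They assume finite $S$ and $X$, and that a plan with the stated slack exists.

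### 3.1 A common policy with many participation constraints

An authority chooses from a finite menu $A$ of policies. Each of $l$ agents has utility $u_j(x,a,s)\in[-1,1]$ and a normalized outside option $\underline v_j(x,a,s)$. Set $j^+=j$, $h_0(j,\cdot)=u_j$ and $h_1(j,\cdot)=(1-\beta)u_j-\underline v_j$.

MM's co-state has $l$ coordinates besides the planner's weight. Theorem 1 gives an $\varepsilon$-solution with

$$O\big(\varepsilon^{-2}\log(|X||A|)\log(l+1)\big)$$

bits. The same bound holds with $d+\log|X|$ in place of $\log(|X||A|)$ when utilities are affine in a policy $a\in[-1,1]^d$.

The saving comes from having fewer instruments than agents. If each agent has a separately chosen consumption level, the width can be exponential in $l$.

### 3.2 One constraint with general lag weights

Consider the single constraint

$$h_1(x_t,a_t,s_t)+(1-\beta)\,\mathrm E_t\sum_{n=1}^N\beta^nk_n\,u(x_{t+n},a_{t+n},s_{t+n})\ge0, \tag{3}$$

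where $|k_n|\le1$ and $|u|\le1$. The case $k_n=1$ is MM's intermediate horizon. Other weights describe, for instance, an agent whose discount function differs from the planner's.

There are $N+2$ claims. The payoff vector is the planner's return together with a multiple of $(k_1,\dots,k_N)$, so the width is at most $4$ for every action set. Hence $O(\varepsilon^{-2}\log(N+2))$ bits suffice.

If the sum in (3) is infinite, truncate it at $N=\lceil\ln(1/\varepsilon)/(1-\beta)\rceil$ and subtract $\varepsilon$ from $h_1$. Truncation changes the left side by at most $\varepsilon$. If some plan has slack $3\varepsilon$, the resulting contract satisfies the original constraint and has value at least $V_{3\varepsilon}-\varepsilon$.

## 4 The relationship between PP and SFE

### 4.1 Assumptions and existence of solutions to SFE

We fix $\varepsilon\in(0,1]$ and use the following assumptions.

**A1.** $S$, $X$ and $C$ are finite, and $\beta\in(0,1)$. The sets $A(x,s)$ are nonempty closed subsets of a compact metric space $A$. The functions $h_0$, $h_1$ and $\ell$ are continuous in $a$, and $|h_0|\le1$.

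**A2.** The width is at most $K$.

**A3.** $V_\varepsilon>-\infty$.

Call $(x,s)$ *viable* if $V_\varepsilon(x,s)>-\infty$. A plan with slack $\varepsilon$ visits only viable pairs: conditionally on reaching a pair with positive probability, its continuation is such a plan from that pair.

We therefore delete the pairs that are not viable, and the actions that lead to them with positive probability. The remaining action sets are nonempty and closed, and $V_\varepsilon$ is unchanged. From now on **SFE** refers to this reduced problem.

**Proposition 1.** Assume **A1** and **A3**. Iteration of **SFE** from $w_0\equiv1$ decreases to a solution $w$ with values in $[-1,1]$. If $e_0$ is the committee in which the planner holds every seat, then $w(e_0,x,s)\ge V_\varepsilon(x,s)$.

**Proof:** Write $w_{n+1}=\mathcal Tw_n$ for the iteration. The infimum over $\gamma$ is upper semicontinuous in $a$, so the maximum is attained. The operator $\mathcal T$ is monotone, and taking $\gamma=0$ shows that $w_1\le1$. Hence the sequence decreases.

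Fix a plan with slack $\varepsilon$. We claim that, almost surely,

$$w_n(z,x_t,s_t)\ge z\cdot v_t\qquad\text{for all }z,\ t.$$

This holds for $n=0$. If it holds for $n$, then by (2), for every $\gamma\ge0$,

$$\begin{aligned}
G(w_n;(z,x_t,s_t),a_t,\gamma)&\ge(1-\beta)z\cdot h_0+\gamma\cdot h_1-\varepsilon|\gamma|+\beta(z^++\gamma)\cdot \mathrm E_tv_{t+1}\\
&=z\cdot v_t+\gamma\cdot g_t-\varepsilon|\gamma|\ \ge\ z\cdot v_t .
\end{aligned}$$

This proves the claim. Since every pair is viable, the limit $w$ satisfies $w\ge-1$ and $w(e_0,\cdot)\ge V_\varepsilon$.

Monotonicity gives $\mathcal Tw\le w_{n+1}$ for all $n$, so $\mathcal Tw\le w$. Conversely, fix $y$ and let $a$ be a limit point of the maximizers $a_n$ defining $w_{n+1}(y)$. For each $\gamma$, pass to the limit in $w_{n+1}(y)\le G(w_n;y,a_n,\gamma)$. This gives $w(y)\le G(w;y,a,\gamma)$, so $w\le\mathcal Tw$. ■

### 4.2 From SFE to a contract

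**Theorem 1 (SFE $\Rightarrow$ PP).** Assume **A1–A3** and let $T\ge64\,\varepsilon^{-2}\ln K$. Let $w$ be the solution in Proposition 1, and let $\alpha(y)$ be *any* selection of maximizers in **SFE**. There is a multiplier rule $\gamma(y)\ge0$ such that the contract that starts at $z_0=e_0$, takes the action $\alpha(y_t)$ and redraws the committee using $\gamma(y_t)$ has the following properties.

1. After every history, $g_t(j)\ge0$ and $\gamma_j(y_t)g_t(j)=0$ for all $j$.
2. Its value is at least $w(e_0,x_0,s_0)-\varepsilon/2\ge V_\varepsilon-\varepsilon/2$.
3. It uses at most $\log_2\binom{T+|C|-1}{T}\le T\log_2|C|$ bits of memory.

In particular, $V_\varepsilon\le w(e_0,x_0,s_0)\le V_0+\varepsilon/2$.

We do not take $\gamma$ to be a minimizer in **SFE**. We fix the action rule first, and then fit the multipliers to the continuation values that the contract actually delivers. The seat lottery makes these values continuous in the multipliers, even when $\alpha$ jumps. This is why ties cause no difficulty.

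Fix $\alpha$. Any rule $\gamma(\cdot)$ makes $y_t$ a finite Markov chain, with a transition matrix $\Pi_\gamma$ that is continuous in $\gamma$. The values and constraints of the resulting contract are functions $v^\gamma(y_t)$ and $g^\gamma(y_t)$ of the current state. They are continuous in $\gamma$, being uniformly convergent discounted sums.

Start the chain at any $y_0=(z_0,x_0,s_0)$ and write $\gamma_t=\gamma(y_t)$. For the analysis only, define a total weight and an unsampled co-state by

$$M_0=1,\quad M_{t+1}=M_t(1+|\gamma_t|),\qquad \mu_0=z_0,\quad \mu_{t+1}=\mu_t^++M_t\gamma_t .$$

Let $h_{0,t}$ and $h_{1,t}$ denote the payoff vectors at date $t$. The first lemma says that the committee tracks $\mu_t$, although the multipliers and actions react to the earlier draws.

**Lemma 1.** Assume **A1–A2**, let $T\ge\ln K$, and put $\delta=4\sqrt{(\ln K)/T}$. For every rule $\gamma$, every initial state and every $t$,

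$$\mathrm E\big[(M_tz_t-\mu_t)\cdot h_{0,t}\big]\le\delta\,\mathrm EM_t .$$

**Proof:** See Appendix A.

The error is proportional to $M_t$, which is not bounded over time. The next lemma shows that the term $-\varepsilon|\gamma|$ in **SFE** pays for this error and also bounds the multipliers. Define

$$\Lambda(y_0)=\mathrm E\sum_{t\ge0}\beta^tM_t|\gamma_t|,\qquad \rho(\gamma)=\max_{y_0}\ (1-\beta)\,\mathrm E\sum_{t\ge0}\beta^tM_t .$$

Since $M_t=1+\sum_{\tau<t}M_\tau|\gamma_\tau|$, we have

$$(1-\beta)\,\mathrm E\sum_{t\ge0}\beta^tM_t=1+\beta\Lambda(y_0). \tag{4}$$

**Lemma 2.** Under the assumptions of Theorem 1, suppose that $\rho(\gamma)<\infty$ and that $\gamma(y)\cdot g^\gamma(y)\le0$ for all $y$. Then, for all $y=(z,x,s)$,

$$w(y)+\tfrac\varepsilon2\Lambda(y)\le z\cdot v^\gamma(y)+\tfrac\varepsilon2. \tag{5}$$

Consequently $|\gamma(y)|\le\Lambda(y)\le5/\varepsilon$ and $\rho(\gamma)\le6/\varepsilon$.

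**Proof:** Start the chain at $y$. Because $\rho(\gamma)<\infty$, all the series below converge absolutely and $\beta^t\mathrm EM_t\to0$.

The choice of $\alpha$ gives $w(y_t)\le G(w;y_t,\alpha(y_t),\gamma_t)$. Multiply by $\beta^tM_t$, take expectations and sum:

$$w(y)\le \mathrm E\sum_{t\ge0}\beta^tM_t\big[(1-\beta)z_t\cdot h_{0,t}+\gamma_t\cdot h_{1,t}\big]-\varepsilon\Lambda(y).$$

By Lemma 1 and (4), replacing $M_tz_t$ by $\mu_t$ costs at most $\delta(1+\beta\Lambda(y))$.

Next, the definition of $v_t$ gives

$$\mu_t\cdot v_t=(1-\beta)\mu_t\cdot h_{0,t}+\beta\,\mathrm E_t\big[(\mu_{t+1}-M_t\gamma_t)\cdot v_{t+1}\big].$$

Summing this identity with weights $\beta^t$ yields

$$(1-\beta)\,\mathrm E\sum_{t\ge0}\beta^t\mu_t\cdot h_{0,t}=z\cdot v_0+\mathrm E\sum_{t\ge0}\beta^{t+1}M_t\gamma_t\cdot v_{t+1}.$$

Therefore

$$w(y)\le z\cdot v_0+\mathrm E\sum_{t\ge0}\beta^tM_t\gamma_t\cdot g_t+\delta\big(1+\beta\Lambda(y)\big)-\varepsilon\Lambda(y).$$

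The sum is nonpositive by hypothesis, and $\delta\le\varepsilon/2$. This proves (5). Since $w\ge-1$ and $v^\gamma\le1$, we obtain $\Lambda\le1+4/\varepsilon\le5/\varepsilon$. The bound on $\rho$ follows from (4). ■

**Proof (Theorem 1):** We first show that $\rho$ is continuous as a map into $[1,\infty]$. Let $Q_\gamma(y,y')=\beta(1+|\gamma(y)|)\Pi_\gamma(y,y')$. Then $\rho(\gamma)$ is the largest entry of $(1-\beta)\sum_tQ_\gamma^t\mathbf 1$. It is lower semicontinuous, as an increasing limit of continuous functions. It is finite exactly when $Q_\gamma$ has spectral radius below one. On this open set the series equals $(I-Q_\gamma)^{-1}\mathbf 1$, which is continuous.

Put $B=6/\varepsilon$ and write $[r]_a^b=\min\{b,\max\{a,r\}\}$. The function $\theta(\gamma)=[B+1-\rho(\gamma)]_0^1$ is continuous. By Brouwer's theorem, there is a rule with all coordinates in $[0,B]$ such that

$$\gamma_j(y)=\theta(\gamma)\,\big[\gamma_j(y)-g^\gamma_j(y)\big]_0^B\qquad\text{for all }j,\ y. \tag{6}$$

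If $\theta(\gamma)=0$, then $\gamma=0$ and $\rho(\gamma)=1$, which gives $\theta(\gamma)=1$. So $\theta(\gamma)>0$ and $\rho(\gamma)<\infty$.

If $\gamma_j(y)>0$, then (6) implies $\gamma_j(y)\le\gamma_j(y)-g_j^\gamma(y)$, so $g_j^\gamma(y)\le0$. Thus Lemma 2 applies. It gives $\theta(\gamma)=1$ and $\gamma_j(y)<B$. Equation (6) now rules out $g_j^\gamma(y)<0$. This proves part 1.

Part 2 is (5) at $z=e_0$, together with Proposition 1. Part 3 counts the elements of $Z_T$. The last statement holds because the contract is feasible, so its value is at most $V_0$. ■

There are two ways to compare the contract with the optimum $V_0$ itself.

**Corollary 1.1.** Assume **A1–A2** and let $T$ be as in Theorem 1.

(a) If **PP** is feasible, some contract with memory $Z_T$ has $g_t(j)\ge-\varepsilon$ after every history and value at least $V_0-\varepsilon/2$.

(b) Suppose that $X$ is a singleton, the action sets are convex subsets of a Euclidean space, and $h_0,h_1$ are concave in $a$. If some plan has slack $\sigma\ge\varepsilon$, the contract of Theorem 1 is feasible and has value at least $V_0-(2/\sigma+1/2)\varepsilon$.

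**Proof:** For (a), apply Theorem 1 with $h_1+\varepsilon$ in place of $h_1$.

For (b), replace the actions of any plan by their conditional expectations given the history of shocks. By Jensen's inequality, this lowers neither its value nor its slack. Now average any feasible plan with the plan of slack $\sigma$, giving the latter weight $\varepsilon/\sigma$. The average has slack $\varepsilon$ and loses at most $2\varepsilon/\sigma$. Hence $V_\varepsilon\ge V_0-2\varepsilon/\sigma$. ■

## 5 The limits of compression

For a class of economies satisfying **A1** and **A3**, the *required memory* is the least $m$ such that each of them has an $\varepsilon$-solution with $m$ bits. The worst case is taken over all primitives in the class, including $\beta$. Let $\varepsilon_0=10^{-6}16^{-6}$. We have not tried to optimize constants.

**Theorem 2 (many constraints).** Let $0<\varepsilon\le\varepsilon_0$, let $1\le d\le l$ be integers, and put $T=\lceil d/\varepsilon^2\rceil$. For economies with $l$ infinite-horizon constraints and width at most $2^{d+1}$, the required memory $m$ satisfies

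$$c_1\log_2\binom{T+l}{l}\ \le\ m\ \le\ 89\log_2\binom{T+l}{l},$$

where $c_1>0$ is an absolute constant. In particular, $m=\Theta(d\,\varepsilon^{-2}\log l)$ when $l\ge T^2$.

The restriction $d\le l$ loses nothing, because these economies have $l+1$ claims and hence width at most $2^{l+1}$.

**Theorem 3 (one constraint).** Let $0<\varepsilon\le\varepsilon_0$ and $N\ge\varepsilon^{-20}$. For economies with a single constraint of the form (3), the required memory is $\Theta(\varepsilon^{-2}\log N)$, with absolute constants.

Both lower bounds come from one family of economies. Demands arrive in a first phase and must be honored in a second, when the shock no longer reveals them. Different demands call for orthogonal patterns of action. The objective is quadratic, so a planner who has forgotten the demands can meet them only at a higher cost.

### 5.1 The economies

Fix integers $d,n,L\ge1$ and $R\ge16$. Put

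$$D=dn,\qquad l=DL,\qquad \chi=\frac1{48R^2}.$$

There is no physical state, and $A=[-1,1]^d$.

*A sign sequence.* Take a field whose size is a power of two between $\max\{2,l\}$ and $2l$. Evaluate each polynomial of degree at most three at $l$ distinct points, and convert one fixed binary coordinate of each value into a sign. This gives a list $\omega^0,\dots,\omega^{P-1}$ of $P\le16l^4$ sign vectors, with coordinates indexed by residues modulo $l$. For a uniformly drawn member of the list, the coordinates are uniform and four-wise independent.

Set $N=2Pl\le32l^5$ and $\beta=1-1/N$. Define

$$k_{2pl+e}=\omega^p_{e\bmod l}\qquad(0\le p<P,\ 1\le e\le2l),$$

$$\mathcal H=\{2pl+l+e:\ 0\le p<P,\ 1\le e\le l\}.$$

The set $\mathcal H$ consists of $N/2$ dates in $[l+1,N]$. We write $\langle\cdot\rangle$ for the average over $t\in\mathcal H$.

If $t=2pl+l+e\in\mathcal H$ and $1\le\tau\le l$, then $k_{t-\tau}=\omega^p_{(e-\tau)\bmod l}$. Conditioning on $e$ shows that the functions $\phi_\tau(t)=k_{t-\tau}$ are uniform, four-wise independent signs on $\mathcal H$. In particular, they are orthonormal.

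*Shocks.* Divide the dates $1,\dots,l$ into $D$ consecutive blocks of length $L$. Assign $n$ blocks to each of the $d$ coordinates of the action, and let $i(\tau)$ be the coordinate assigned to date $\tau$.

At the start of block $b$, nature draws $U_b=(\tau_b,r_b)$, where $\tau_b$ is a date in the block and $r_b\in\{1,\dots,R\}$. The draws are uniform and independent across blocks. During block $b$ the shock consists of the date and $U_b$. At all other dates it is $\min\{t,N+1\}$.

The *demand vector* $q\in\mathbb R^l$ has $q_{\tau_b}=\chi r_b/(R\sqrt n)$ for each $b$, and zeros elsewhere.

*Payoffs.* The planner's return at date $t$ is $-\beta^{\max\{N-t,0\}}\|a\|^2/d$. There is one agent for each $\tau\in\{1,\dots,l\}$. He receives $\beta^{N-t}\phi_\tau(t)\,a_{i(\tau)}$ at dates $t\in\mathcal H$, and zero at other dates.

Put $\lambda_\tau=\beta^{N-\tau}/2$, which is at least $1/8$ for $0\le\tau\le l$. Agent $\tau$ has $h_1=-\lambda_\tau q_\tau$ at date $\tau$ if that date was drawn. In every other case $h_1=2$, so the constraint has slack at least one.

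For any plan, let

$$F_\tau=\langle\phi_\tau(t)\,a_{t,i(\tau)}\rangle .$$

At a drawn date $\tau$, the constraint reads

$$g_\tau(\tau)=\lambda_\tau\,(\mathrm E_\tau F_\tau-q_\tau)\ge0. \tag{7}$$

The planner's value is at most $-\lambda_0\,\mathrm E\langle\|a_t\|^2\rangle/d$, with equality if $a_t=0$ outside $\mathcal H$.

This economy has $l$ infinite-horizon constraints, all affine in the actions, and a strictly concave return. Its width is at most $2^{d+1}$.

When $d=1$, it can also be written with *one* constraint of the form (3). Use the weights $k_1,\dots,k_N$ and let $u=\beta^{N-t}a$ on $\mathcal H$ and $u=0$ elsewhere. Set $h_1=-\lambda_\tau q_\tau$ at drawn dates and $h_1=2$ at other dates. The only constraints that can bind are again (7).

### 5.2 The lower bound

We need to deliver a prescribed vector at nearly the least quadratic cost while keeping actions in $[-1,1]$.

**Lemma 3.** For every $f\in\mathbb R^l$ with $\|f\|\le1/2$, there is a function $a:\mathcal H\to[-1,1]$ such that

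$$\langle\phi_\tau a\rangle=f_\tau\ \text{ for all }\tau,\qquad \langle a^2\rangle^{1/2}\le\|f\|+\tfrac32\|f\|^2 .$$

**Proof:** See Appendix B.

**Proposition 2.** Let $0<\varepsilon\le10^{-6}R^{-6}n^{-1/2}$. The economy above satisfies **A3**, and every $\varepsilon$-solution needs at least $\frac14dn\log_2(RL)$ bits of memory.

**Proof:** The bound on $\varepsilon$ implies $8\varepsilon\sqrt n\le\chi^3$.

*Step 1: a good plan with slack.* Let $q^i$ be the part of $q$ assigned to coordinate $i$, so that $\|q^i\|\le\chi$. Let $f^i$ be obtained by adding $8\varepsilon$ to each of its $n$ nonzero entries. Then $\|f^i\|\le\|q^i\|+\chi^3$.

After date $l$, choose coordinate $i$ of the action on $\mathcal H$ by applying Lemma 3 to $f^i$. Choose zero at all other dates. By (7), this plan has slack $\varepsilon$. The root mean square of coordinate $i$ is at most

$$\|q^i\|+\chi^3+\tfrac32(\chi+\chi^3)^2\le\|q^i\|+2\chi^2 ,$$

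so its mean square is at most $\|q^i\|^2+5\chi^3$. Hence

$$V_\varepsilon\ge-\lambda_0\big(\mathrm E\|q\|^2/d+5\chi^3\big).$$

*Step 2: every $\varepsilon$-solution reproduces the demands.* Since $\varepsilon/\lambda_0\le\chi^3$, Step 1 and Bessel's inequality show that an $\varepsilon$-solution satisfies

$$\mathrm E\|F\|^2\le \mathrm E\langle\|a_t\|^2\rangle\le \mathrm E\|q\|^2+6d\chi^3 .$$

The number $q_\tau\ge0$ is known at date $\tau$, and it vanishes unless $\tau$ was drawn. Multiplying (7) by $q_\tau/\lambda_\tau$, taking expectations and summing gives $\mathrm E[F\cdot q]\ge \mathrm E\|q\|^2$. Therefore

$$\mathrm E\|F-q\|^2\le \mathrm E\|F\|^2-\mathrm E\|q\|^2\le6d\chi^3. \tag{8}$$

*Step 3: decoding.* Within a block, the $RL$ possible demand vectors are at distance at least $\chi/(R\sqrt n)$ from one another. Let $\hat U_b$ be the draw whose demand vector is nearest to $F$ on block $b$. If $\hat U_b\ne U_b$, this block contributes at least $\chi^2/(4R^2n)$ to $\|F-q\|^2$. By (8),

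$$\sum_b\Pr(\hat U_b\ne U_b)\le24\chi R^2D=D/2 .$$

Shocks are deterministic after date $l$. Thus $\hat U$ depends on $U$ only through the memory $z_{l+1}$. The data-processing inequality, the independence of the $U_b$ and Fano's inequality give

$$m\ge I(U;z_{l+1})\ge\sum_bI(U_b;\hat U_b)\ge D\big(\tfrac12\log_2(RL)-1\big).$$

Since $RL\ge16$, the right side is at least $\frac14D\log_2(RL)$. ■

The proof uses (7) only in expectation given the shocks. The bound therefore also holds if the agents cannot observe the planner's lotteries. It is unaffected if the contract is given a free clock.

**Proof (Theorem 2):** For the upper bound, apply Theorem 1 with $89T$ seats. This is enough because $64(d+1)\ln2\le89d$. A committee of $89T$ seats is a union of $89$ committees of $T$ seats, so there are at most $\binom{T+l}{l}^{89}$ of them.

For the lower bound, let $n_0=\lfloor(\varepsilon_0/\varepsilon)^2\rfloor$ and $n_1=\lfloor l/d\rfloor$. Both are positive. Up to absolute constant factors, $dn_0$ equals $T$ and $dn_1$ equals $l$. We use the standard estimate

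$$\ln\binom{T+l}{l}\le\min\big\{T\ln(e+el/T),\ l\ln(e+eT/l)\big\}. \tag{9}$$

If $n_0\le n_1$, take $n=n_0$, $R=16$ and $L=\lfloor n_1/n_0\rfloor$. Proposition 2 applies and gives $\frac14dn_0\log_2(16L)$ bits. This is at least a constant times the first term in (9).

If $n_0>n_1$, take $n=n_1$, $L=1$ and $R=\lfloor16(n_0/n_1)^{1/12}\rfloor$. Then

$$\varepsilon\le\varepsilon_0n_0^{-1/2}\le10^{-6}R^{-6}n^{-1/2},$$

so Proposition 2 gives $\frac14dn_1\log_2R$ bits. This is at least a constant times the second term in (9).

In both cases the economy has $dnL\le l$ constraints. Adding constraints with $h_0=0$ and $h_1=2$ brings the number to $l$. ■

**Proof (Theorem 3):** The upper bound was derived in Section 3.2. For the lower bound, use the one-constraint version of the economy with $d=1$, $R=16$, $n=\lfloor(\varepsilon_0/\varepsilon)^2\rfloor$ and $L=\lfloor(N/32)^{1/5}/n\rfloor$.

Its horizon is at most $32(nL)^5\le N$, and we extend its lag weights by zeros. Since $n\le\varepsilon_0^2N^{1/10}$, we have $L\ge N^{1/10}$. Proposition 2 gives at least $\frac n{40}\log_2N$ bits. ■

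## 6 Related work

The co-state, its law of motion and the use of homogeneity are due to MM. Messner and Pavoni (2004) showed that the co-state need not determine a correct policy when maximizers are not unique. Marimon, Messner and Pavoni (2011), Cole and Kubler (2012) and Marimon and Werner (2021) respond by enlarging the state. Pavoni, Sleet and Messner (2018) develop a general recursive dual.

For non-convex problems, the closest papers are Bloise and Siconolfi (2022) and Shen, Kübler and Zhou (2026). They connect the sup-inf functional equation with lotteries whose outcomes the agents observe. **SFE** uses the same order of operations. Shen, Kübler and Zhou recover policies by tracking promised utilities.

These methods aim at exact solutions. Like the promised-utility approach of Abreu, Pearce and Stacchetti (1990), they keep a vector with a coordinate for each constraint. Putting that vector on a grid costs at least one bit per coordinate. Theorem 1 reduces this dependence to a logarithm at fixed width and accuracy. We know of no earlier recursive formulation with this property, and no earlier counterpart of Theorems 2 and 3.

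Zhang, Cheng and Conitzer (2022) give efficient algorithms for a single participation constraint. For non-exponential discounting, Possamaï and Talbi (2025) obtain a finite-dimensional contracting problem when the discount function is a finite sum of exponentials. Xu (2026) relates the dimension of an exact continuous recursion for a weighted stream to the Hankel rank of its weights. Our approximate representation needs no such structure.

Several tools are borrowed.

* Approximating a mixture by a small sample is Maurey's empirical method (Pisier, 1981). It was used in games by Althöfer (1994) and by Lipton, Markakis and Mehta (2003).
* The seat lottery is a weighted form of reservoir sampling (Vitter, 1985). Ben-Eliezer and Yogev (2020) proved that reservoir samples of size $O(\varepsilon^{-2}\log K)$ withstand adaptive inputs. Lemma 1 is a version of that result for unbounded, endogenous weights.
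* The cutoff in (6) is Schaefer's (1955) device for turning an a priori bound into a fixed point.
* Lemma 3 is a Kashin-type representation obtained by truncation (see Lyubarskii and Vershynin, 2010).
* Liberty, Mitzenmacher, Thaler and Ullman (2016) use encoding arguments to show that sampling is essentially optimal for a static sketching problem.

The step specific to contracts is in Lemma 2 and equation (6). A sample of the multipliers can support exact feasibility after every history, including histories at which the sample is unrepresentative.

## 7 Concluding remarks

For approximately optimal contracts with public lotteries, a sample of the multipliers can take the place of MM's co-state. In the classes covered by Theorems 2 and 3, no other state improves on it by more than a constant factor in bits in the worst case.

Three limitations remain. The multiplier rule comes from Brouwer's theorem, so we bound the size of the state and make no claim about the time needed to compute the rule. Slack is measured in present-value units, so for a one-period Euler constraint it corresponds to $\varepsilon/(1-\beta)$ in per-period units. Finally, the lower bounds use patient planners and specially chosen payoffs. Particular economies, such as those with smooth discount functions, may need much less memory.

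## APPENDIX

### Appendix A (Proof of Lemma 1)

Fix $t$ and condition on the entire path of shocks, which is independent of the random numbers used in the seat lotteries. Let $f_1,\dots,f_K\in[-1,1]^C$ be the points given by **A2** for $s_t$. For $\tau\le t$, put

$$f_{i,\tau}(c)=f_i(c^{(t-\tau)}),\qquad \xi_\tau(i)=(M_\tau z_\tau-\mu_\tau)\cdot f_{i,\tau}.$$

Then $\xi_0=0$ and $(M_tz_t-\mu_t)\cdot h_{0,t}\le\max_i\xi_t(i)$.

Let $\mathrm E'_\tau$ condition also on the seat lotteries up to date $\tau$. These determine $\gamma_\tau$ and $M_{\tau+1}$. By (2),

$$\Delta_i\equiv\xi_{\tau+1}(i)-\xi_\tau(i)=M_{\tau+1}\,(z_{\tau+1}-\mathrm E'_\tau z_{\tau+1})\cdot f_{i,\tau+1}.$$

Thus $\Delta_i/M_{\tau+1}$ is an average of $T$ conditionally independent centered variables, one for each seat. Each is bounded by $2$ in absolute value. Each has variance at most $4p$, where

$$p=\frac{|\gamma_\tau|}{1+|\gamma_\tau|}=\frac{M_{\tau+1}-M_\tau}{M_{\tau+1}}$$

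is the probability that the seat is reassigned.

Let $\eta=\frac12\sqrt{T\ln K}$, so that $\eta\le T/2$. The inequality $e^r\le1+r+r^2$ for $|r|\le1$ gives

$$\mathrm E'_\tau\exp(\eta\Delta_i/M_{\tau+1})\le\exp(4p\eta^2/T). \tag{10}$$

Define

$$\Phi(M,\xi)=\frac M\eta\ln\sum_{i=1}^Ke^{\eta\xi(i)/M}=\max_\pi\Big\{\pi\cdot\xi+\frac M\eta H(\pi)\Big\},$$

where $\pi$ ranges over probability vectors and $H(\pi)\in[0,\ln K]$ is entropy. The second expression shows that $\Phi\ge\max_i\xi(i)$, and that raising $M$ to $M'$ raises $\Phi$ by at most $(M'-M)(\ln K)/\eta$.

By Jensen's inequality and (10),

$$\begin{aligned}
\mathrm E'_\tau\Phi(M_{\tau+1},\xi_{\tau+1})&\le\Phi(M_{\tau+1},\xi_\tau)+\frac{4\eta}{T}\,pM_{\tau+1}\\
&\le\Phi(M_\tau,\xi_\tau)+\Big(\frac{\ln K}\eta+\frac{4\eta}T\Big)(M_{\tau+1}-M_\tau).
\end{aligned}$$

The coefficient in parentheses equals $\delta$, and $\Phi(1,0)=(\ln K)/\eta\le\delta$. Summing over $\tau<t$ and averaging over shock paths gives $\mathrm E\max_i\xi_t(i)\le\delta\,\mathrm EM_t$. ■

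### Appendix B (Proof of Lemma 3)

For $f\in\mathbb R^l$, write $Y_f=\sum_\tau f_\tau\phi_\tau$. Four-wise independence gives

$$\langle Y_f^2\rangle=\|f\|^2,\qquad \langle Y_f^4\rangle\le3\|f\|^4 .$$

Hölder's inequality $\langle Y_f^2\rangle\le\langle|Y_f|\rangle^{2/3}\langle Y_f^4\rangle^{1/3}$ then gives $\langle|Y_f|\rangle\ge\|f\|/\sqrt3$.

The compact convex set $\{(\langle\phi_\tau a\rangle)_\tau:|a|\le1\}$ has support function $f\mapsto\langle|Y_f|\rangle$. It therefore contains the Euclidean ball of radius $1/\sqrt3$. By scaling, every $e\in\mathbb R^l$ equals $(\langle\phi_\tau a'\rangle)_\tau$ for some function $a'$ with $|a'|\le\sqrt3\|e\|$.

Now let $\|f\|\le1/2$, and let $a^0$ be $Y_f$ truncated to $[-\frac12,\frac12]$. Then $|Y_f-a^0|\le Y_f^2/2$. By Bessel's inequality, the residual

$$e_\tau=f_\tau-\langle\phi_\tau a^0\rangle=\langle\phi_\tau(Y_f-a^0)\rangle$$

satisfies $\|e\|\le\frac{\sqrt3}2\|f\|^2$. Choose $a'$ for this residual, so that $|a'|\le\frac32\|f\|^2\le\frac38$.

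The function $a=a^0+a'$ takes values in $[-1,1]$ and satisfies $\langle\phi_\tau a\rangle=f_\tau$ for all $\tau$. Since $|a^0|\le|Y_f|$, we also have $\langle a^2\rangle^{1/2}\le\|f\|+\frac32\|f\|^2$. ■
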